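# Topic Structure in Jointly Trained Transformers: Sharp Optima and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Risteski (2023) proved that a one-layer transformer fitted to a topic model attends more within topics than across them. With $T$ topics, $\tau$ of them in each document, they place the ratio of the two attention levels between order $\tau$ and order $T$. Their theorem freezes the embeddings and the value matrix, and prescribes a three-valued attention pattern. We remove these restrictions and determine the ratio. When all parameters are optimized together, every near-optimal model has ratio $(\Gamma+o(1))\tau$, with an explicit constant $\Gamma$ that changes at the scale $\tau\asymp T^{2/3}$. We also determine the optimal loss up to $o(1/\tau)$ and show that the value matrix must be asymptotically block diagonal. Finally, for $\tau=o(T^{2/3})$ and with mask tokens excluded as keys, gradient flow on the values and attention scores simultaneously reaches this optimum from a symmetric initialization.

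## 1 INTRODUCTION

Topic models are a simple setting in which to ask how masked language modeling (Devlin et al., 2019) turns word co-occurrence into transformer weights. Li, Li and Risteski (2023), henceforth LLR, studied this question by optimizing one component of a one-layer transformer at a time. For self-attention, they first optimize the value matrix under uniform attention. They then freeze it and optimize two numbers: the attention $\beta$ paid to the same word and the attention $\alpha$ paid to other words of the same topic, both relative to words of other topics. With $v$ words per topic, their Theorem 3 gives constants $\lambda_1,\lambda_2$ such that the optimum satisfies

$$\lambda_1(\tau-1)<\gamma<\lambda_2T,\qquad \gamma:=\tfrac{v-1}{v}\alpha+\tfrac1v\beta .$$

Since $\tau=o(T)$, this leaves the order of $\gamma$ open. It also leaves open whether the conclusion survives when nothing is frozen and no pattern is prescribed, and whether simultaneous training finds such a solution. We settle the first two questions throughout LLR's regime, and the third in a part of it.

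## 2 OVERVIEW OF RESULTS

### 2.1 Every joint optimum encodes the topics

**Theorem (Joint optima, informal).** *Optimize the embeddings, keys, queries, values and output bias together. At every near-optimum, the effective value matrix is asymptotically block diagonal, and the same-topic to different-topic attention ratio is $(\Gamma+o(1))\tau$ for almost all pairs of topics.*

For BERT's masking rates, $\Gamma\approx65.2$ when $\tau\ll T^{2/3}$, and $\Gamma=2$ when $\tau\gg T^{2/3}$. The loss is not convex, so one cannot reduce to symmetric parameters by averaging. Our lower bound instead rests on dimension counts for the spans of value vectors. Section 4 gives the formal statement, together with the sharp answer to LLR's frozen problem.

### 2.2 Simultaneous training reaches a joint optimum

**Theorem (Convergence, informal).** *Let $\tau=o(T^{2/3})$ and exclude mask tokens as keys. Gradient flow with small weight decay, started from uniform attention and a centered identity value matrix, converges to a near-optimum of the unrestricted problem.*

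The two learning rates may be arbitrary, so no separation into stages is assumed. See Section 5.

## 3 PROBLEM SETUP

### 3.1 Topic models

We use LLR's data model. There are $T$ disjoint topics of $v$ words each, and $n=Tv$. Word $j$ has topic $t(j)$, and token $0$ is [MASK]. Let $e_j\in\mathbb R^{n+1}$ be the one-hot vectors, $u_s$ the uniform distribution on topic $s$, and $\bar u$ the uniform distribution on all words.

A document draws a uniformly random set $S$ of $\tau$ topics and has word distribution $\mu_S=\frac1\tau\sum_{s\in S}u_s$. Put $x_s=\mathbf 1\{s\in S\}$. As in LLR, documents are infinitely long, so token frequencies equal their probabilities.

### 3.2 Training objective

Each position is selected with probability $p_m$. A selected word is kept with probability $p$, replaced by a uniformly random word with probability $p$, and otherwise replaced by [MASK]. The loss $L$ is the expected squared distance between the output at a selected position and the one-hot vector of the original word.

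**Assumption 1.** The numbers $v\ge1$ and $p,p_m\in(0,\frac12)$ are fixed, $\tau\to\infty$, and $\theta:=\tau/T\to0$.

These are LLR's Assumptions 3 and 4, without their lower bound on $v$. Define

$$a=1-(1-p)p_m,\quad b=pp_m,\quad \omega=\frac a{a+b},\quad\delta=1-\omega,\quad\epsilon=\frac{b\theta}a,\quad\eta=\frac\epsilon{1+\epsilon}.$$

After masking, word $i$ has frequency $\frac a{\tau v}(x_{t(i)}+\epsilon)$, and [MASK] has frequency $1-a-b$.

### 3.3 Transformer network architecture

The network is LLR's single-head layer with tied embeddings and no residual connection. On a masked one-hot document $\tilde X$ it outputs $V\tilde X\,\mathrm{softmax}(\tilde X^\top W\tilde X)$, with a column-wise softmax, where

$$V=W^{E\top}W^VW^E+b^{\rm pred}\mathbf 1^\top,\qquad W=W^{E\top}W^{K\top}W^QW^E/\sqrt{d_a}.$$

Every pair $(V,W)$ arises once the embedding dimension and head size $d_a$ are at least $n+1$. We optimize over all pairs, and also allow $W_{0j}=-\infty$.

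For a query token $j$ and a topic $s$, with $V_i$ the $i$-th column of $V$, set

$$k_{sj}=\frac1v\sum_{i\in s}e^{W_{ij}},\qquad A_{sj}=\frac1v\sum_{i\in s}e^{W_{ij}}V_i,\qquad k_{0j}=\frac{\tau(1-a-b)}ae^{W_{0j}}.$$

The output at a position showing $j$ is $f_j(S)=N_j(S)/Z_j(S)$, where

$$N_j(S)=\sum_{s=1}^T(x_s+\epsilon)A_{sj}+k_{0j}V_0,\qquad Z_j(S)=\sum_{s=1}^T(x_s+\epsilon)k_{sj}+k_{0j}.\tag{1}$$

The query is [MASK], a word with topic in $S$, or a word with topic outside $S$. These cases have probabilities $P_0=1-2p$, $P_1=p(1+\theta)$ and $P_2=p(1-\theta)$. In the second case, the word was kept with posterior probability $\rho=1/(1+\theta)$.

Write $\mathbb E_1$ and $\mathbb E_2$ for expectation over $S$ given $t(j)\in S$ and $t(j)\notin S$, and $\mathbb E_j$ for the average over words. The excess of $L$ over the Bayes risk is

$$\mathcal E=P_0\mathbb E\|f_0-\mu_S\|^2+\mathbb E_j\Big[P_1\mathbb E_1\|f_j-\rho e_j-(1-\rho)\mu_S\|^2+P_2\mathbb E_2\|f_j-\mu_S\|^2\Big].\tag{2}$$

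**Definition 1.** A sequence of parameters is *near-optimal* if $\mathcal E\le\inf_{V,W}\mathcal E+o(1/\tau)$.

This includes global minimizers with weight decay, if the decay tends to zero fast enough.

## 4 TOPIC STRUCTURE IS ENCODED AT EVERY JOINT OPTIMUM

### 4.1 Optimal values and attention weights

Passing to subsequences, we may assume that

$$v\tau\epsilon^2=\frac{vb^2}{a^2}\cdot\frac{\tau^3}{T^2}\longrightarrow\Lambda\in[0,\infty].$$

Let $m=(1-2p)/p$, and consider minimizing

$$J_\Lambda(r,h,h_0)=r^2h^2+(1-h)^2+m(1-h_0)^2+\Lambda(r^{-2}-1)\tag{3}$$

subject to $r\in[0,1]$, $(1-r)h\le\omega$ and $(1-r)h_0\le\omega$. The last term of (3) is read as $0$ if $\Lambda=0$ or $r=1$. Lemma 1 shows that there is a unique minimizer $(r_*,h_*,h_{0*})$. Denote the minimum by $J_\Lambda^*$, and put

$$\Gamma(\Lambda)=\frac1{r_*h_*},\qquad C_T=\min_c\big[P_1(c-\rho)^2+P_2\eta^2c^2\big]\sim p\epsilon^2 .$$

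The latter minimum is attained at $c_*=P_1\rho/(P_1+P_2\eta^2)$, which tends to $1$.

For distinct topics define $\gamma_{t\to s}=\frac1v\sum_{j\in t}k_{tj}/k_{sj}$ and $\gamma_{ts}=\sqrt{\gamma_{t\to s}\gamma_{s\to t}}$. Under LLR's attention pattern, both equal $\gamma$.

**Theorem 1 (Joint optima).** *Under Assumption 1,*

$$\inf_{V,W}\mathcal E=C_T+\frac{pJ^*_\Lambda+o(1)}{\tau v}.$$

*Take any near-optimal sequence, uniformly random distinct topics $t,s$, and a uniformly random word $j\in t$. With limits in probability:*

1. *$\gamma_{ts}/\tau\to\Gamma(\Lambda)$. If $\Lambda<\frac14$, then also $k_{tj}/(\tau k_{sj})\to\Gamma(\Lambda)$.*
2. *In a random document containing $t$, the total attention from $j$ to topic $t$ tends to $1-r_*$.*
3. *The fraction of $\|V_j\|^2$ lying outside the rows of topic $t$ tends to $0$. With probability tending to one, the $v$ columns of topic $t$ are linearly independent.*

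The proof is in Appendix B.

**Remark 1 (The constants).** Lemma 1 gives

$$\Gamma(0)=\frac1{(1-p)\delta},\qquad J_0^*=(1-p)\delta^2.$$

For $\sqrt\Lambda\ge\delta^2/(1+\delta^2)$, it gives

$$\Gamma(\Lambda)=\frac1{\sqrt{z(1-z)}},\qquad r_*^2=\frac z{1-z},\qquad z=\min\{\sqrt\Lambda,\tfrac12\}.$$

Thus for $\Lambda\ge\frac14$ the ratio is about $2\tau$, while the total attention on the query's own topic vanishes. In our construction, [MASK] then absorbs almost all of the attention.

**Remark 2 (Reading the program).** The Bayes predictor essentially copies the query if its topic is present, and predicts $\mu_S$ otherwise. In (3), $r$ is the attention that a copying query leaves outside its topic. The numbers $h$ and $h_0$ are the coefficients of $\mu_S$ in the outputs for an absent word and for [MASK]. The constraints arise because random replacements consume attention. The last term is the additional cost of copying an absent word by mistake.

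**Remark 3 (Sharpness).** The tolerance $o(1/\tau)$ cannot be relaxed to $O(1/\tau)$: changing $h$ in Appendix B.1 costs $O(1/\tau)$ and changes the limit of $\gamma/\tau$. As in LLR, the topic average includes attention to the same word. This is necessary, since that construction has $\alpha=1$.

### 4.2 Comparison with the two-stage optimum

LLR's first-stage matrix (their Theorem 2) has columns $V_i=u_{t(i)}/a+O(T^{-1/2})$ and $V_0=O(T^{-1/2})$, with errors in Euclidean norm. Following them, let the [MASK] query be unaffected by $(\alpha,\beta)$. Set $M=1$ if [MASK] keys are weighted like different-topic words. Set $M=a+b$ if they are omitted, as in the normalization in LLR's Appendix D.1.

**Proposition 1 (Sharp two-stage optimum).** *With this frozen $V$ and the three-valued pattern, every optimal $(\alpha,\beta)$ satisfies*

$$\gamma=(1+o(1))\frac{M\tau}{(1-p)p_m},$$

*and word queries contribute $p(1-1/v)+o(1)$ to $\mathcal E$.*

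This reduces LLR's interval to a single asymptotic value. For $v\ge2$ it also shows that the two-stage solution stays a constant above the Bayes risk, whereas the joint optimum has $\mathcal E\asymp1/\tau+\tau^2/T^2$. The proof is in Appendix C.

## 5 SIMULTANEOUS TRAINING REACHES A JOINT OPTIMUM

Use one-hot embeddings and the fixed bias $b^{\rm pred}=\bar u$. Exclude [MASK] as a key by fixing $W_{0j}=-\infty$. Train $W^V$ and the remaining entries of $W$ by gradient flow on $L$ plus $\lambda/2$ times their squared Euclidean norm, with any positive learning rate for each matrix. Start from $W=0$ on those entries and $W^V=\sigma\Pi$, where $\sigma>0$ and $\Pi$ is the orthogonal projector onto the span of the vectors $e_i-\bar u$, $1\le i\le n$.

**Theorem 2 (Convergence).** *Suppose Assumption 1 holds, $v\ge2$ and $\tau=o(T^{2/3})$. There are $\lambda_T>0$ such that, for any choices $0<\lambda\le\lambda_T$, the flow converges and its limits form a near-optimal sequence. In particular, the limits satisfy*

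$$\mathcal E=\frac{p(1-p)\delta^2+o(1)}{\tau v},\qquad\gamma=\frac{(1+o(1))\,\tau}{(1-p)\delta}.$$

Near-optimality here is relative to all $(V,W)$, including asymmetric pairs and those that use [MASK] keys. The proof is in Appendix D.

## 6 RELATED WORKS

The closest work is LLR, from which we take the model, the question and the three-valued pattern used in our constructions. They also treat a frozen diagonal value matrix, again with interval bounds. A two-stage approximation appears earlier in Snell et al. (2021). We know of no previous sharp or joint version of LLR's theorem.

Several later works analyze simultaneous training on other problems. Yang et al. (2024) treat classification by the co-occurrence of two designated words, allowing random initialization and separate key and query matrices. Zhang et al. (2026) prove recovery of teacher models by position-only attention. Im et al. (2026) approximate the weights early in training, and Chen et al. (2026) describe successive stages on Markov data by linearizing near critical points. These results do not identify the optimum for masked topic data. Merging keys and queries, and reducing the dynamics by symmetry, are standard devices; see Jelassi et al. (2022).

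The role of [MASK] in Remark 1 is that of an attention sink (Xiao et al., 2024). Ran-Milo (2026) proves that softmax normalization forces sinks in a trigger-conditional task. Normalization is also the source of the constraints in (3).

## 7 DISCUSSION

We retain LLR's squared loss, disjoint topics and infinite documents. The results are asymptotic in $T$ with $v$ fixed. Theorem 2 is narrower than Theorem 1: it uses a merged score matrix, a symmetric initialization and no [MASK] keys, and it gives no rate of convergence or explicit $\lambda_T$. Convergence from random initialization, and convergence for $\Lambda>0$, remain open.

## 8 CONCLUSION

In this model, near-minimal loss alone forces topic structure in both the values and the attention. The attention ratio has order $\tau$, and its constant depends on the masking rates and on $v\tau^3/T^2$.

---

# Supplementary Material

We write $y[i]$ for a coordinate of $y$, $y|_s$ for its restriction to topic $s$, and $B+s$ for $B\cup\{s\}$. The symbols $o_P$ and $O_P$ denote the usual orders in probability. Auxiliary notation is local to each appendix.

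## A PRELIMINARY CALCULATIONS

### A.1 Output of a symmetric model

Let $V_0=\bar u$ and $V_i=\bar u+g(u_{t(i)}-\bar u)+\xi(e_i-u_{t(i)})$. Let each word query give weights $e^{W_{ij}}=\beta,\alpha,1$ to the same word, the rest of its topic, and other topics, with $k_{0j}=\kappa$. Let the [MASK] query give weight $1$ to every word, with $k_{00}=\kappa_0$.

Since $\tau+\epsilon T=\tau/\omega$, equation (1) gives, for $j\in t$,

$$\begin{aligned}
Z_j&=\tau/\omega+\kappa+(\gamma-1)(x_t+\epsilon),\\
Z_j(f_j-\bar u)&=g\tau(\mu_S-\bar u)+(x_t+\epsilon)\Big[g(\gamma-1)(u_t-\bar u)+\xi\tfrac{\beta-\alpha}v(e_j-u_t)\Big],\\
f_0-\bar u&=g\tau(\mu_S-\bar u)/(\tau/\omega+\kappa_0).
\end{aligned}\tag{4}$$

### A.2 Lemma on the limiting program

Asymmetric parameters will lead to a randomized version of (3). The next lemma shows that randomization does not help.

**Lemma 1.** *Program (3) has a unique minimizer. Its coordinates are positive, $r_*<1$ exactly when $\Lambda<\frac14$, and the formulas of Remark 1 hold.*

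*Moreover, let $r,r'\in[0,1]$ be random variables with the same law, and let $h,h_0$ be square integrable, with*

$$\mathbb E[(1-r')h]\le\omega,\qquad\mathbb E[(1-r')h_0]\le\omega.$$

*Then $\mathbb EJ_\Lambda(r,h,h_0)\ge J_\Lambda^*$, with equality only if $(r,h,h_0)=(r_*,h_*,h_{0*})$ almost surely.*

*Proof.* Without the two constraints, the unique minimizer has $h_0=1$, $h=1/(1+r^2)$ and $r=r_u$, where $r_u^2/(1+r_u^2)=\min\{\sqrt\Lambda,\frac12\}$. If $r_u\ge\delta$, this point is feasible and the claims follow pointwise.

Suppose $r_u<\delta$. Minimizing over feasible $h,h_0$ leaves the $C^1$ function

$$\frac{r^2}{1+r^2}+\Lambda(r^{-2}-1)+(1+r^2)\Big(\frac1{1+r^2}-\frac\omega{1-r}\Big)_+^2+m\Big(1-\frac\omega{1-r}\Big)_+^2 .$$

Its derivative is positive on $[\delta,1]$. At $0$ it is infinite or has negative derivative. So any minimizer has $0<r_*<\delta$.

Fix a minimizer and put $\ell=1-r_*$. Then $h_{0*}=\omega/\ell$ and $h_*=\min\{1/(1+r_*^2),\omega/\ell\}\ge\omega$. The constraint gradients are independent, so there are multipliers $2\nu,2\nu_0\ge0$ satisfying complementary slackness and

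$$\nu\ell=1-(1+r_*^2)h_*,\qquad\nu_0\ell=m(1-h_{0*}),\qquad r_*h_*^2-\Lambda r_*^{-3}=\nu h_*+\nu_0h_{0*}.\tag{5}$$

Put $k=\delta/\omega=b/a$. Since $p_m<\frac12$, we have $k\le p/(1+p)=1/(m+3)$. From (5),

$$\nu_0=\frac{m(\delta-r_*)}{\ell^2}\le m\delta,\qquad r_*+\frac\nu{h_*}\le r_*+\frac{\delta-r_*}{\ell\omega}\le k.\tag{6}$$

Let $d=r-r_*$, $d'=r'-r_*$, $e=h-h_*$, $e_0=h_0-h_{0*}$ and $y=rh-r_*h_*$. Add to $\mathbb EJ_\Lambda$ the nonpositive terms $2\nu(\mathbb E[(1-r')h]-\omega)$ and $2\nu_0(\mathbb E[(1-r')h_0]-\omega)$. Bound $r^{-2}$ below by its tangent at $r_*$, and expand. The linear terms cancel by (5) and $\mathbb Ed=\mathbb Ed'$, leaving

$$\mathbb EJ_\Lambda-J_\Lambda^*\ge\mathbb E\big[y^2+e^2+2r_*h_*de-2\nu d'e+me_0^2-2\nu_0d'e_0\big].$$

Let $Y,E$ be the $L^2$ norms of $y,e$. Since $h_*d=y-re$, both $d$ and $d'$ have $L^2$ norm at most $(Y+E)/h_*$. Also $me_0^2-2\nu_0d'e_0\ge-\nu_0^2d'^2/m$. By (6), the right side is at least

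$$Y^2+E^2-2kE(Y+E)-mk^2(Y+E)^2\ge\big(1-(1+\sqrt2)k-2mk^2\big)(Y^2+E^2).$$

The coefficient is positive, because $k\le\frac13$ and $2mk^2\le\frac16$. Equality forces $y=e=d=d'=0$, and then $e_0=0$. Taking constant variables proves uniqueness.

The same argument certifies any feasible solution of (5) with $0<r_*<\delta$, both constraints active and nonnegative multipliers. For $\Lambda=0$, substitution shows that $h_*=h_{0*}=1-p\delta$ and $r_*h_*=(1-p)\delta$ give such a solution. Here $\nu\ell=\delta(p-(1-p)r_*)>0$, since $r_*<\delta<p$. ∎

## B PROOF OF THEOREM 1: JOINT OPTIMA

### B.1 Upper bound

Fix a strictly feasible point of (3) with $0<r<1$ and $h,h_0>0$. In (4), choose

$$\alpha=1,\qquad\xi=g=\frac{c_*}{(1+\epsilon)(1-r)},\qquad\gamma-1=\frac{g\tau(1-r)}{rh},$$

$$\kappa=\frac{g\tau}h-\epsilon(\gamma-1)-\frac\tau\omega,\qquad\kappa_0=\frac{g\tau}{h_0}-\frac\tau\omega .$$

Strict feasibility makes $\kappa,\kappa_0$ positive for large $T$. Then $f_0-\bar u=h_0(\mu_S-\bar u)$, and

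$$f_j-\bar u=\begin{cases}rh(\mu_S-\bar u)+c_*(e_j-\bar u),&t(j)\in S,\\ h(\mu_S-\bar u)+(\eta c_*/r)(e_j-\bar u),&t(j)\notin S.\end{cases}$$

We have $\|\mu_S-\bar u\|^2=(1-\theta)/(\tau v)$ and $\|e_j-\bar u\|\le1$. The inner product of these vectors is $O(1/\tau)$. Hence (2) gives

$$\mathcal E\le C_T+P_2\eta^2c_*^2(r^{-2}-1)+\frac p{\tau v}\big[r^2h^2+(1-h)^2+m(1-h_0)^2+o(1)\big].$$

For $\Lambda<\infty$, let the fixed point approach the minimizer. For $\Lambda=\infty$, use the same formulas with $(r,h,h_0)=(1-1/\tau,\frac12,1)$. This proves the upper bound.

### B.2 Helping lemmas on copying

For the rest of Appendix B, fix a near-optimal sequence. By B.1, it has $\mathcal E\le C_T+O(1/\tau)$.

Adding a constant to a column of $W$ changes no output, so normalize $\epsilon\sum_sk_{sj}+k_{0j}=1$. Use (1) for sets $B$ of any size. Then $Z_j(B)=1+\sum_{s\in B}k_{sj}$ and $\sum_sk_{sj}\le1/\epsilon$. Consequently, uniformly in $j$,

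$$1\le Z_j\le1/\eta,\qquad\mathbb EZ_j,\ \mathbb E_2Z_j\le1/\delta+o(1),\qquad\mathbb E_ok_{oj}=O(1/\tau),\tag{7}$$

where $o$ is a uniform topic other than $t(j)$. The unconditional bounds hold for $j=0$ too. For topics $s,o\notin B$,

$$Z_j(B+s)f_j(B+s)-Z_j(B+o)f_j(B+o)=A_{sj}-A_{oj}.\tag{8}$$

Let $U_s=\mathrm{span}\{V_i:i\in s\}$. This space has dimension at most $v$ and contains $A_{sj}$ for every query $j$.

For a word $j$, write $f_j=\chi e_j+\Delta_j$, where $\chi=c_*$ if $t(j)\in S$ and $\chi=\eta c_*$ otherwise. Set

$$\mathcal R_j=\mathbb E_1\|\Delta_j\|^2+\mathbb E_2\|\Delta_j\|^2,\qquad\mathcal R=\mathbb E_j\mathcal R_j+1/\tau.$$

**Lemma 2.** *For uniformly random distinct topics $t,o$ and a uniformly random $j\in t$, we have $\mathbb E\,\mathrm{dist}(e_j,U_t+U_o)^2=O(\mathcal R)$.*

*Proof.* Draw a uniform $(\tau-1)$-set $B$ avoiding $t,o$. Given $j$, the sets $B+t$ and $B+o$ have the laws defining $\mathbb E_1$ and $\mathbb E_2$. With $q=Z_j(B+o)/Z_j(B+t)\le1+k_{oj}$, equation (8) reads

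$$\frac{A_{tj}-A_{oj}}{Z_j(B+t)}=c_*(1-q\eta)e_j+\Delta_j(B+t)-q\Delta_j(B+o).\tag{9}$$

The left side lies in $U_t+U_o$. When $q\le2$, the coefficient of $e_j$ is at least $\frac12$ for large $T$, and the bound follows. The event $q>2$ has probability $O(1/\tau)$ by (7), and the distance never exceeds $1$. ∎

Define

$$c_{1j}=\mathbb E_1f_j[j],\qquad c_{2j}=\mathbb E_2f_j[j],\qquad r_j=\frac{\mathbb E_1[1/Z_j]}{\mathbb E_2[1/Z_j]}.$$

Jensen's inequality gives $\mathbb E_2[1/Z_j]\ge\delta-o(1)$. Since $1/Z_j(B+t)\le1/Z_j(B+o)+k_{oj}$, it follows that $0<r_j\le1+O(1/\tau)$.

The next lemma says that a model which copies present words must also partly copy absent ones.

**Lemma 3.** *There are $\zeta_j\ge0$ with $\mathbb E_j\zeta_j=O(\mathcal R/\sqrt\theta)$ such that, for every $z\in(0,2]$,*

$$z\,c_{2j}\ge\eta c_{1j}+\eta c_*(1-r_j/z)-\zeta_j .$$

*Proof.* **Step 1: count dimensions.** Let $\Pi_S$ project orthogonally onto $U_S=\mathbb RV_0+\sum_{s\in S}U_s$, and let $\pi_j=\|\Pi_Se_j\|^2$. Then $\sum_j\pi_j\le\tau v+1$.

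If $t(j),o\in S$, then $1-\pi_j\le\mathrm{dist}(e_j,U_{t(j)}+U_o)^2$. Lemma 2 therefore gives $\mathbb E\sum_{t(j)\notin S}\pi_j\le1+O(\tau\mathcal R)$, and so

$$\mathbb E_j\mathbb E_2\pi_j=O(\theta\mathcal R).$$

**Step 2: compare the numerator with its mean.** Drop the query subscript. Since $\delta(\theta+\epsilon)=\epsilon$,

$$Y:=N-\delta\,\mathbb EN=\sum_{s\in S}A_s+\omega k_0V_0\in U_S.$$

Thus $Y[j]=\langle Y,\Pi_Se_j\rangle$. Substitute $N=Z\chi e_j+Z\Delta$ into the definition of $Y$. When $t(j)\notin S$, the coefficient of $e_j$ is $O(1)$ by (7). Hence

$$|Y[j]|\le O(\pi_j)+\eta^{-1}\big(\|\Delta\|+\sqrt{\mathcal R_j}\big)\sqrt{\pi_j}.$$

By Cauchy–Schwarz and Step 1, $y_j:=\mathbb E_2|Y[j]|$ satisfies $\mathbb E_jy_j=O(\mathcal R/\sqrt\theta)$.

Put $K=\delta\,\mathbb EN[j]$. Conditioning on whether $t(j)\in S$ gives

$$K/\delta=\theta\,\mathbb E_1N[j]+(1-\theta)\big(K+\mathbb E_2Y[j]\big).$$

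As $1/\delta-1+\theta=\theta/\eta$, we obtain $K=\eta\mathbb E_1N[j]+O(y_j)$. Therefore

$$c_{2j}=\mathbb E_2\frac{K+Y[j]}Z=\eta\,\mathbb E_2[1/Z]\;\mathbb E_1\big(Zf[j]\big)+O(y_j).$$

**Step 3: remove the random normalizer.** Let $H=zZ\,\mathbb E_2[1/Z]$, so that $H\le2/\eta$ and $\mathbb E_1[1/H]=r_j/z$. When $t(j)\in S$,

$$(H-1)f[j]=c_*\Big(1-\frac1H\Big)+c_*\frac{(H-1)^2}H+(H-1)\Delta[j]\ge c_*\Big(1-\frac1H\Big)-\frac{H\Delta[j]^2}{4c_*}.$$

Take $\mathbb E_1$, multiply by $\eta$, and use Step 2. The claim follows with $\zeta_j=O(y_j+\mathcal R_j)$. ∎

Split $\mathcal E=\mathcal E^{\rm copy}+\mathcal E^{\rm rest}$, where $\mathcal E^{\rm copy}$ collects the error in coordinate $j$ for each word query $j$. Put

$$X_j=c_{2j}^2-\eta^2c_*(2c_{1j}-c_*).$$

**Lemma 4.** *We have $\mathcal R=O(1/\tau)$, $\mathcal E^{\rm rest}=O(1/\tau)$, and $\mathcal E^{\rm copy}\ge C_T+P_2\mathbb E_j(X_j)_+-o(1/\tau)$.*

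*Proof.* For $t(j)\in S$, the target in coordinate $j$ is $\rho+O(\theta/\tau)$. Replacing it by $\rho$ changes the loss by $o(1/\tau)$. Expand around $\chi$ and use $P_1(c_*-\rho)=-P_2\eta^2c_*$:

$$\mathcal E^{\rm copy}=C_T+\mathbb E_j\big[P_1\mathbb E_1\Delta_j[j]^2+P_2\mathbb E_2\Delta_j[j]^2+2P_2\eta c_*(c_{2j}-\eta c_{1j})\big]+o(1/\tau).$$

By Lemma 3 with $z=1$, the negative part of the last bracketed term has mean $O(\sqrt\theta\,\mathcal R)=o(\mathcal R)$.

Outside coordinate $j$, the vector $\Delta_j$ equals $f_j$, and the target has squared norm at most $1/(\tau v)$. Therefore

$$\mathcal E-C_T\ge\tfrac12P_2\mathbb E_j\mathcal R_j-O(1/\tau)-o(\mathcal R),$$

which gives $\mathcal R=O(1/\tau)$.

Finally, $\mathbb E_2\Delta_j[j]^2\ge(c_{2j}-\eta c_*)^2$, and

$$X_j=(c_{2j}-\eta c_*)^2+2\eta c_*(c_{2j}-\eta c_{1j})$$

has negative part of mean $o(1/\tau)$. This proves the bound on $\mathcal E^{\rm copy}$, and hence the bound on $\mathcal E^{\rm rest}$. ∎

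### B.3 Implications for the values and the output

Draw uniformly three distinct topics $t,s,o$, a $(\tau-1)$-set $B$ avoiding them, and words $j\in t$ and $i\in s$. Obtain $B'$ from $B$ by replacing a uniformly random element by $t$.

By (7), $Z_j(B)=O_P(1)$. Adding or removing $s$, $o$ or the replaced element changes $Z_j$ by a factor $1+o_P(1)$. Both statements also hold for query $0$. For $l\in s$, define

$$\ell_j=\frac{k_{tj}}{Z_j(B+t)},\quad\ell_l=\frac{k_{sl}}{Z_l(B+s)},\quad h_l=\frac{\tau vA_{sj}[l]}{Z_j(B)},\quad h_{0l}=\frac{\tau vA_{s0}[l]}{Z_0(B)}.$$

Since $v$ is fixed, an estimate in probability for a random word holds simultaneously for all words of its topic.

**Lemma 5.**

*(a) With probability tending to one, $\dim U_t=v$. Uniformly over $u\in U_t$, we have $\|u-u|_t\|\le o_P(1)\|u\|$.*

*(b) $A_{tj}/Z_j(B+t)=e_j+o_P(1)$, and $Z_j(B)/Z_j(B+t)=1-\ell_j=r_j+o_P(1)$.*

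*(c) The variables $h_l,h_{0l}$ are $O_P(1)$. Up to errors $o_P(1)$,*

$$\tau vf_j(B+s)[l]=h_l,\qquad\tau vf_j(B'+s)[l]=r_jh_l,\qquad\tau vf_0(B+s)[l]=h_{0l}.$$

*(d) $\tau k_{sj}/Z_j(B)=\frac1v\sum_{l\in s}\ell_l\,(h_l+o_P(1))$, and likewise for query $0$ with $h_{0l}$.*

*Proof.* (a) By Lemmas 2 and 4, the $2v$ coordinate vectors of $t\cup o$ lie within $o_P(1)$ of $U_t+U_o$. This space has dimension at most $2v$, so their projections form a basis with Gram matrix $I+o_P(1)$. Thus $\dim U_t=v$ with probability tending to one, and unit vectors in $U_t$ have uniformly $o_P(1)$ norm outside $t\cup o$. The same holds with $s$ in place of $o$. Together these prove (a).

In particular, with probability tending to one,

$$\|u\|+\|u'\|\le2\|(u-u')|_{t\cup o}\|\qquad\text{for all }u\in U_t,\ u'\in U_o,\tag{10}$$

and similarly for the pair $s,o$.

(b) The right side of (9) is $e_j+o_P(1)$. By (10), both summands on its left are $O_P(1)$. Restricting to topic $t$ and using (a) proves the first claim.

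Hence $Z_j(B+t)=(1+o_P(1))\|A_{tj}\|$. So $1-\ell_j=\tilde r_j+o_P(1)$, where $\tilde r_j=(1-k_{tj}/\|A_{tj}\|)_+$ depends only on $j$. The error is bounded, so it also vanishes in $L^1$. Consequently

$$\mathbb E_1[1/Z_j]=\mathbb E\big[(1-\ell_j)/Z_j(B)\,\big|\,j\big]=\tilde r_j\,\mathbb E_2[1/Z_j]+o_P(1),$$

which gives $r_j=\tilde r_j+o_P(1)$.

(c) Under both $\mathbb E_1$ and $\mathbb E_2$, the norm of $f_j$ outside coordinate $j$ is $O_P(\tau^{-1/2})$. Equations (8) and (10) for the pair $s,o$ give $\|A_{oj}\|=O_P(\tau^{-1/2})$.

Let $D$ be $B$ or $B'$. Since $N_j(D)=Z_j(D+o)f_j(D+o)-A_{oj}$, the norm of $N_j(D)/Z_j(D)$ outside coordinate $j$ is $O_P(\tau^{-1/2})$. This vector does not depend on $s$. Given $j,B,B',o$, the topic $s$ is uniform among $T-\tau-1$ topics. By Markov's inequality, the restriction of the vector to $s$ has norm $O_P((\tau T)^{-1/2})=o_P(1/\tau)$. Thus

$$\tau vf_j(D+s)[l]=\frac{\tau vA_{sj}[l]}{Z_j(D+s)}+o_P(1).\tag{11}$$

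The same argument applies to query $0$ with $D=B$.

Now keep in (2) only the coordinates of words in the document, omitting the query's topic. This gives

$$\begin{aligned}\tau v\,\mathcal E^{\rm rest}\ge{}&P_1(1-\tfrac1\tau)\,\mathbb E\big(\tau vf_j(B'+s)[i]-1+\rho\big)^2\\&+P_2\,\mathbb E\big(\tau vf_j(B+s)[i]-1\big)^2+P_0\,\mathbb E\big(\tau vf_0(B+s)[i]-1\big)^2.\end{aligned}\tag{12}$$

The left side is bounded, so (11) shows that $h_l,h_{0l}=O_P(1)$. The three approximations now follow from (11) and (b).

(d) By (a), with probability tending to one there is a linear functional $\phi$ on $U_s$ with $\phi(V_l)=1$ for all $l\in s$. It satisfies $\phi(A_{sj'})=k_{sj'}$ for every query $j'$.

By (b), the vectors $\hat e_l=A_{sl}/Z_l(B+s)=e_l+o_P(1)$ form a basis of $U_s$, and $\phi(\hat e_l)=\ell_l$. Comparing coordinates in topic $s$ gives

$$\frac{\tau vA_{sj}}{Z_j(B)}=\sum_{l\in s}(h_l+o_P(1))\,\hat e_l.$$

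Apply $\phi$. The proof for query $0$ is identical. ∎

### B.4 Lower bound and the equality case

Order the words of $s$ at random, with $i$ first. Every subsequence has a further subsequence on which $(r_j,(r_l,h_l,h_{0l})_{l\in s})$ converges in law. Let $(r,r',h,h_0)$ be the limit of $(r_j,r_i,h_i,h_{0i})$. Then $r,r'\in[0,1]$ have the same law, and (12) shows that $h,h_0\in L^2$.

**The constraints.** Symmetry, Jensen's inequality and (7) give

$$\mathbb E\frac{\tau k_{sj}}{Z_j(B+s)}=\mathbb E_j\mathbb E_2\frac{Z_j-1}{Z_j}\le\omega+o(1).$$

The variable on the left is nonnegative. Fatou's lemma, Lemma 5(b,d) and exchangeability of the words of $s$ yield $\mathbb E[(1-r')h]\le\omega$. Likewise, $\mathbb E[(1-r')h_0]\le\omega$.

**The objective.** Suppose $\Lambda>0$. Then $\tau\theta^2$ is bounded below, so $\zeta_j/\eta=O_P(\tau^{-1}\theta^{-3/2})=o_P(1)$. Also $c_{1j}\to1$ in probability. Lemma 3 with $z=r_j$ gives $r_jc_{2j}/\eta\ge1-o_P(1)$. By the definition of $X_j$ and Fatou's lemma,

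$$\liminf\tau v\,\mathbb E_j(X_j)_+\ge\mathbb E\big[\Lambda(r^{-2}-1)\big].$$

This includes $\Lambda=\infty$ under our convention, and it is trivial for $\Lambda=0$. Combining it with Lemma 4, inequality (12), Lemma 5(c) and Lemma 1,

$$\liminf\frac{\tau v}p(\mathcal E-C_T)\ge\mathbb EJ_\Lambda(r,h,h_0)\ge J_\Lambda^* .$$

Together with B.1, this proves the formula for $\inf\mathcal E$.

**The structure.** Equality must hold in Lemma 1 for every subsequential limit. So $r_j\to r_*$ and $h_l\to h_*$ in probability.

Let $\bar\ell_s=\frac1v\sum_{l\in s}\ell_l$, and define $\bar\ell_t$ similarly. All the $\ell_l$ are positive, so Lemma 5(d) gives $\tau k_{sj}/Z_j(B)=\bar\ell_s(h_*+o_P(1))$. Therefore

$$\frac{k_{tj}}{\tau k_{sj}}=\frac{1+o_P(1)}{r_*h_*}\cdot\frac{\ell_j}{\bar\ell_s}.$$

Average over $j\in t$, and multiply by the same expression with $s,t$ exchanged. The factors $\bar\ell_t/\bar\ell_s$ and $\bar\ell_s/\bar\ell_t$ cancel, so $\gamma_{ts}/\tau\to\Gamma(\Lambda)$. If $\Lambda<\frac14$, then $\ell_j$ and $\bar\ell_s$ both tend to $1-r_*>0$, which completes item 1.

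The attention in item 2 equals $(1+\epsilon)\ell_j$, which tends to $1-r_*$. Item 3 is Lemma 5(a). ∎

## C PROOF OF PROPOSITION 1: THE TWO-STAGE OPTIMUM

For $j\in t$ we have $Z_j=\tau M/a+(\gamma-1)(x_t+\epsilon)\ge\tau-1$. Let $y_1$ and $y_2$ be the attention $\gamma(x_t+\epsilon)/Z_j$ on topic $t$ when $x_t=1$ and $x_t=0$.

The $u_s$ are orthogonal, so $\|\sum_{s\ne t}(x_s+\epsilon)u_s\|=O(\sqrt\tau)$. The output is therefore $y_1u_t/a$ or $y_2u_t/a$, up to an error $O(\tau^{-1/2})$ uniform in $(\alpha,\beta)$. By (2), word queries contribute

$$p\Big(1-\frac1v\Big)+\frac pv\Big[(y_1/a-1)^2+(y_2/a)^2\Big]+o(1).$$

The choice $\gamma=M\tau/(1-a)$ gives $y_1\to a$ and $y_2\to0$. So the bracket tends to zero at every optimum. Solving $y_1\to a$ gives $\gamma/\tau\to M/(1-a)$, and $1-a=(1-p)p_m$. ∎

## D PROOF OF THEOREM 2: CONVERGENCE

### D.1 Reduction by symmetry

The objective and initialization are invariant under word permutations that preserve the partition into topics. While the columns of $W^V$ lie in the range of $\Pi$, so do the residuals in (2), and hence so do the columns of $\nabla_{W^V}L$. The flow therefore stays in the family of A.1, with $\kappa=\kappa_0=0$. The [MASK] column of $W$ stays zero.

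Let $Z_1$ be the normalizer in (4) when $x_t=1$, and put

$$\ell=\frac{\gamma-1}{Z_1},\quad r=1-\ell,\quad y_1=(1+\epsilon)\ell,\quad y_2=\frac{\epsilon\ell}r,\quad d=\xi\,\frac{\beta-\alpha}v\cdot\frac{1+\epsilon}{Z_1}.$$

As $\gamma$ goes from $0$ to $\infty$, the variable $\ell$ increases from $\ell_-=-(\omega+o(1))/\tau$ to $\ell_+=1/(1+\epsilon)$. Throughout, $r\ge\eta$ and $|y_2|\le|y_1|\le1$.

Let $X=\mu_S-\bar u$ and $Y=u_t-\bar u$. In this appendix, $\langle\cdot,\cdot\rangle$ is $v$ times the Euclidean inner product, with norm $|\cdot|$. Then $|X|^2=\varsigma:=(1-\theta)/\tau$ and $|Y|^2=1-1/T$. Also $\langle X,Y\rangle$ equals $\varsigma$ if $t\in S$ and $-1/T$ otherwise.

By (4), the topic-level residuals for the three kinds of query are

$$\begin{aligned}R_0&=(\omega g-1)X,\\R_1&=g[\omega X+y_1(Y-\omega X)]-(1-\rho)X-\rho Y,\\R_2&=g[\omega X+y_2(Y-\omega X)]-X.\end{aligned}$$

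They are orthogonal to $e_j-u_t$. So $\mathcal E=G(\ell,g,d)$, where

$$vG=\sum_{i=0}^2P_i|R_i|^2+(v-1)\big[P_1(d-\rho)^2+P_2\eta^2d^2/r^2\big].\tag{13}$$

This function is smooth on $[\ell_-,\ell_+]\times\mathbb R^2$. Subscripts on $G$ denote partial derivatives.

### D.2 Lemma on the loss landscape

**Lemma 6.** *Consider points with $G_g=0$ and $0\le d\le1$. For large $T$, we have $G_\ell<0$ if $\ell=\ell_-$, and $G_\ell>0$ if $\ell=\ell_+$. Every sequence of such points with $G_\ell=G_d=0$ satisfies $G=\inf\mathcal E+o(1/\tau)$.*

*Proof.* As a function of $g$, write $vG=Qg^2-2Kg+\text{const}$. Expanding (13) gives $Q\asymp\ell^2+1/\tau$ and

$$K=\omega\varsigma+(p+o(1))y_1\asymp|\ell|+1/\tau,$$

where we used $\ell\ge\ell_-$ and $p<\frac12$. Hence $g=K/Q$ is bounded below by a positive constant, $g=O(\sqrt\tau)$, and $g\ell=O(1)$.

Put $c=gy_1$, $h_1=\omega(g-c)$ and $h=\omega g(1-y_2)$. Define $\varphi_i=\langle R_i,Y-\omega X\rangle$ and $\Sigma=\omega\sum_iP_i\langle R_i,X\rangle$. Direct calculation gives

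$$\begin{aligned}\varphi_1&=(c-\rho)(1+o(1))+O(g/\tau),\\ \varphi_2&=(1-h)(\omega\varsigma+1/T)+gy_2(1-\delta/T),\\ \Sigma/\omega&=\varsigma\big[P_1(h_1+c-1)+P_2(h-1)+P_0(\omega g-1)\big]-P_2gy_2/T.\end{aligned}$$

With $F=(v-1)P_2\eta^2d^2/r^3\ge0$, differentiation gives

$$\tfrac v2G_\ell=g\big[P_1(1+\epsilon)\varphi_1+P_2\epsilon\varphi_2/r^2\big]+F.\tag{14}$$

Since $\frac v2G_g=\Sigma+P_1y_1\varphi_1+P_2y_2\varphi_2=0$, we also have

$$\tfrac v2\ell G_\ell=g\big[-\Sigma+P_2y_2\varphi_2\ell/r\big]+\ell F.\tag{15}$$

By passing to subsequences, it suffices to treat two cases.

**Case 1: $r\to0$.** This includes $\ell=\ell_+$. Here $y_1\to1$, $K\to p$ and $Q\ge p-o(1)$, so $g\le1+o(1)$. Thus $h_1\to0$ and $h\le\omega+o(1)$. It follows that $\varphi_2>0$ and $\Sigma<0$ for large $T$. By (15), $G_\ell>0$.

**Case 2: $r$ is bounded away from zero.** Here $gy_2=O(\epsilon)$ and $\varphi_2=O(\epsilon+g/\tau)$. By (14),

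$$vG_\ell/(2g)=p(c-1)+o(1).$$

At $\ell_-$ we have $c<0$, so $G_\ell<0$.

If instead $G_\ell=0$, then $c\to1$. Because $\tau=o(T^{2/3})$, equation (15) gives $\Sigma=O(\epsilon^2+\epsilon/\tau)=o(1/\tau)$. On the other hand,

$$\Sigma/(\omega\varsigma)=\omega g-(1-p\delta)+o(1).$$

So $\omega g$ and $h$ tend to $1-p\delta$, and $h_1\to(1-p)\delta$. Returning to (14) gives $c-\rho=O(1/\tau)$.

If also $G_d=0$, the last term of (13) is $O(\eta^2)=o(1/\tau)$. Hence

$$\tau vG\to p(1-p)^2\delta^2+(1-p)p^2\delta^2=pJ_0^*.$$

Since $C_T=o(1/\tau)$, Theorem 1 completes the proof. ∎

### D.3 Limit of the flow

We use Łojasiewicz's theorem (1984): every bounded trajectory of the gradient flow of a real analytic function converges to a critical point. Our objective is analytic, and weight decay bounds the trajectory. Unequal learning rates amount to rescaling coordinates. Thus the flow converges for every $\lambda>0$.

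Let $w_1,w_2,w_3$ be the same-word, same-topic and different-topic scores. Each column of $\nabla_WL$ sums to zero, so

$$w_1+(v-1)w_2+(n-v)w_3=0\tag{16}$$

at all times. Put

$$z=w_1-w_2,\qquad q(z)=\frac{e^z-1}{e^z+v-1},\qquad\psi=\frac{(1+\epsilon)\gamma}{Z_1}=\frac{\ell-\ell_-}{\ell_+-\ell_-}.$$

Then $d=\xi q\psi$. The derivative of $\mathcal E$ in $\log\gamma$, with $g,\xi,z$ fixed, is

$$D=\gamma\,\ell'(\gamma)\Big[G_\ell+\frac{d\,G_d}{\ell-\ell_-}\Big].$$

Up to the positive learning rates, the flow satisfies

$$\begin{aligned}\dot g&=-\frac{G_g}{T-1}-\lambda g,&\dot\xi&=-\frac{G_dq\psi}{n-T}-\lambda\xi,\\ \dot w_3&=\frac D{n(n-v)}-\lambda w_3,\qquad&\dot z&=-\frac1n\Big[qD+\frac v{v-1}G_d\xi\psi q'\Big]-\lambda z.\end{aligned}\tag{17}$$

Initially $\xi=\sigma>0$ and $z=0$. Since $G_d<0$ at $d=0$, the vector field points into the quadrant $\xi,z>0$ along both of its open edges. The set $\xi=z=0$ is invariant, so it cannot be reached in finite time. Hence $\xi,z>0$ at all positive times.

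Fix a large $T$ and consider the limits of the flow as $\lambda\to0$. Constants may now depend on $T$, $\sigma$ and the learning rates.

The objective decreases along the flow, so $\mathcal E=O(1)$ and all trained parameters are $O(\lambda^{-1/2})$. The term $R_0$ then bounds $g$. Stationarity in (17) gives

$$G_g=O(\lambda),\qquad d\,G_d=-\lambda(n-T)\xi^2\le0,\qquad D=\lambda n(n-v)w_3=O(\sqrt\lambda).$$

By (13), the middle relation forces $d\in[0,1]$. Take any subsequence on which $(\ell,g,d)\to(\bar\ell,\bar g,\bar d)$. We show that this point is critical for $G$.

**Step 1: $\bar\ell>\ell_-$.** Otherwise $\gamma\to0$, so $w_3>w_1,w_2$, and (16) gives $w_3>0$. Then $D>0$, and hence $G_\ell>0$. In the limit this contradicts Lemma 6. In particular, $\psi$ is bounded away from zero.

**Step 2: $G_d\to0$.** Suppose a limit of the flow has $z=0$. Then it also has $\xi=0$. Near that point, (17) gives

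$$\dot\xi\ge kz-O(\lambda)\xi,\qquad\dot z\ge k\xi-O(\sqrt\lambda)z,$$

with $k>0$ independent of $\lambda$. For small $\lambda$, the positive quantity $\xi+z$ would eventually increase, so it could not tend to zero. Thus $z>0$ at the limit.

If $z\ge1$, then $\xi=d/(q\psi)$ is bounded, and $\dot\xi=0$ gives $G_d=O(\lambda)$. If $0<z<1$, eliminate $\xi$ between $\dot\xi=0$ and $\dot z=0$:

$$\frac{v\psi^2q'}{(v-1)(n-T)}\,G_d^2=\lambda\Big(D+\frac{n\lambda z}q\Big).$$

On this range $q'$ is bounded away from zero and $z/q$ is bounded, so again $G_d\to0$.

**Step 3: $\bar\ell<\ell_+$.** Otherwise $\gamma\to\infty$. Lemma 6 and Step 2 give $D>0$, so $w_3>0$. Since $w_1>w_2$, we have $\beta\ge\gamma$, and therefore $w_1\to\infty$. By (16), $z\to\infty$. As in Step 2, $\xi$ is then bounded and $G_d=O(\lambda)$. The equation $\dot z=0$, with $qD>0$, now gives $\lambda z\le O(\lambda)$, a contradiction.

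**Step 4: conclusion.** Since $\bar\ell$ is interior, $D\to0$ and $G_d\to0$ imply that $G_\ell=G_g=G_d=0$ at $(\bar\ell,\bar g,\bar d)$.

This holds for every convergent subsequence. So there is $\lambda_T>0$ such that, for all $\lambda\le\lambda_T$, the limiting excess loss is within $\tau^{-2}$ of the value of $G$ at a critical point with $d\in[0,1]$. By Lemma 6, the limits are near-optimal. The formulas for $\mathcal E$ and $\gamma$ follow from Theorem 1 with $\Lambda=0$. ∎
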